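# A restarted subspace method for trace ratio problems can fail from most initial subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Davidson type method of Ferrandi, Hochstenbach, and Oliveira for trace ratio problems has been analyzed under the hypothesis that its search subspace approaches the solution. It is shown that a random start does not secure this hypothesis. Fix a reduced dimension $k\ge3$, any restart dimensions and block size, and $\varepsilon\in(0,1)$. Then there are a positive semidefinite $A$ and a positive definite $B$ for which the method, run in exact arithmetic from a uniformly random subspace, ends with probability at least $1-\varepsilon$ with zero residual and at most $\varepsilon$ times the optimal trace ratio. A second example fails in the same way on an open set of starts. It has a unique, well separated maximizer and the smallest dimension that allows a restart. In both cases the restart permanently removes optimal directions. A lower bound follows on the number of vectors that must be retained, in terms of the rank of $A$.

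**Keywords:** Trace ratio, Davidson's method, thick restart, misconvergence, random initialization, multigroup classification.

## 1. Introduction

Given a symmetric $A\in\mathbb R^{p\times p}$ and a symmetric positive definite (SPD) $B\in\mathbb R^{p\times p}$, the trace ratio problem (TR) asks for
$$\rho^*=\max_{V^TV=I_k}\rho(V),\qquad \rho(V)=\frac{\operatorname{tr}(V^TAV)}{\operatorname{tr}(V^TBV)}.\tag{1}$$
All local maximizers are global [8], and the usual Newton type iteration converges globally [12, Thm. 5.1]; see [5] for a review. Each Newton step, however, solves an eigenvalue problem of size $p$.

Ferrandi, Hochstenbach, and Oliveira [4] avoid these eigenvalue problems. Their method solves (1) in a search subspace, expands the subspace with the residual, and shrinks it to dimension $m_1$ whenever it reaches dimension $m_2$. They prove that the computed value tends to $\rho^*$ if the angle between the search subspace and the solution tends to zero. They allow that a poor start may prevent this, but regard such cases as rare [4, Sec. 3.2]. They also ask whether the remaining term in their bound for $\rho^*-\rho$ can be controlled by the residual [4, Sec. 4.3].

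Symmetric eigenvalue problems give reason for optimism. Restarted Lanczos finds the wanted extreme eigenvalues if the initial vector is not orthogonal to their eigenvectors; this is due to Aishima [1], who builds on Sorensen [9] and on Crouzeix, Philippe, and Sadkane [2]. The closest negative result that we know is by Embree [3]. He constructs nonsymmetric matrices and particular starting vectors for which a restart of the Arnoldi method deflates the wanted eigenvector. Earlier, Scott [7] designed starting vectors that delay the Lanczos method.

We show that, for TR with $k\ge3$, permanent deflation can occur with symmetric matrices and for most starts. The results hold in exact arithmetic, for all $k\le m_1<m_2$, all block sizes (with the truncation of small singular values used in [4]), and all $\varepsilon\in(0,1)$.

- For $p=m_2+1$, the method can end with zero residual and $\rho\le\varepsilon\rho^*$ on an open set of starts, although the relative eigengap at the solution is at least $1-\varepsilon$ (Theorem 7).
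- For large $p$, it can end in this way with probability at least $1-\varepsilon$ from a uniformly random start (Theorem 9). In this example the maximizer is not unique.

In both cases $A$ is positive semidefinite. The matrices depend on $k,m_1,m_2,\varepsilon$, but not on the start or the stopping tolerance. Hence, without further assumptions on $(A,B)$, the method cannot guarantee any fixed fraction of $\rho^*$ with any fixed positive probability.

The idea that a restart may deflate a wanted vector is Embree's. What makes it robust here is that the order of the eigenvalues of $A-\rho B$ changes with $\rho$. An exact optimal direction can be ranked low at the time of the restart, and a dimension count forces such a direction into the search subspace.

Section 2 recalls the method, and Section 3 describes the mechanism. The examples are constructed in Sections 4 and 5. Section 6 discusses perturbations, residual bounds, and classification, and Section 7 concludes.

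Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$, and $\|\cdot\|$ is the spectral norm. The orthogonal projector onto $\mathcal U$ is $P_{\mathcal U}$, and subspaces converge if their projectors do. We write $\mathcal K_j(T,v)=\operatorname{span}(v,\dots,T^{j-1}v)$, with $\mathcal K_0=\{0\}$, and $s=m_2-m_1$.

## 2. Overview of the subspace method

The following characterization is [12, Thm. 3.4].

**Proposition 1.** *A matrix $V$ with orthonormal columns solves (1) if and only if it spans an invariant subspace for the $k$ largest eigenvalues of $A-\rho^*B$. These eigenvalues sum to zero.*

In exact arithmetic, the method of [4, Alg. 2 and Sec. 3.2] reads as follows.

**Algorithm 1.** *Input:* $A$, $B$, dimensions $k\le m_1<m_2$, block size $1\le m\le k$, a subspace $\mathcal U$ of dimension $m_1$, and $\mathsf{tol}\ge0$.

1. *Extraction.* Maximize $\rho(V)$ over $V\subset\mathcal U$. Set $\rho=\rho(V)$, $\Lambda=V^T(A-\rho B)V$, and $R=(A-\rho B)V-V\Lambda$.
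2. If $R=0$ or $\|R\|<\mathsf{tol}$, return.
3. *Restart.* If $\dim\mathcal U=m_2$, take orthonormal Ritz vectors $x_1,\dots,x_{m_2}$ of $A-\rho B$ in $\mathcal U$, ordered by non-increasing Ritz value, with the first $k$ spanning $V$. Replace $\mathcal U$ by $\operatorname{span}(x_1,\dots,x_{m_1})$.
4. *Expansion.* Append the leading $\min(m,\,m_2-\dim\mathcal U)$ left singular vectors of $R$, omitting those with $\sigma_i<10^{-4}\sigma_1$. Go to 1.

By Proposition 1 for the projected pair, $V$ is spanned by $k$ leading Ritz vectors, whose Ritz values sum to zero. Thus
$$R=(I-P_{\mathcal U})(A-\rho B)V.\tag{2}$$
The value $\rho$ never decreases, because the restart retains $V$.

To treat all block sizes together, we call a *run* any execution with $\mathsf{tol}=0$ in which ties are broken arbitrarily and Step 4 appends any number $b\ge1$ of leading left singular vectors, subject to $\sigma_b\ge10^{-4}\sigma_1$ and $\dim\mathcal U\le m_2$. An execution with $\mathsf{tol}>0$ is an initial part of a run, so every upper bound on $\rho$ below applies to it too.

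We also need three standard properties of the Lanczos process [6, 9, 11]. Let $T$ be symmetric and $\dim\mathcal K_{j+1}(T,v)=j+1$. Put $\mathcal W=\mathcal K_j(T,v)$, and let $\chi$ be the monic polynomial whose zeros are the Ritz values of $T$ in $\mathcal W$.

- **(K1)** The vector $\chi(T)v$ spans the orthogonal complement of $\mathcal W$ in $\mathcal K_{j+1}(T,v)$. The Ritz values are simple, and the residual of each Ritz vector is a nonzero multiple of $\chi(T)v$.
- **(K2)** The $l$th smallest Ritz value is strictly larger than the $l$th smallest eigenvalue of $T$.
- **(K3)** Let $\varphi$ be the monic polynomial whose zeros are $r$ of the Ritz values. The other Ritz vectors, together with $\chi(T)v$, span $\mathcal K_{j-r+1}(T,\varphi(T)v)$.

## 3. Loss of an optimal direction

### 3.1. A family of problems

Let $k\ge3$. Both examples use an orthogonal splitting $\mathbb R^p=\operatorname{span}(e)\oplus\mathcal L\oplus\mathcal Z$, with $\|e\|=1$ and $\dim\mathcal Z\ge k-1$, and matrices
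$$A=\operatorname{diag}(\alpha,A_L,0),\qquad B=\operatorname{diag}(1,B_L,I),\tag{3}$$
where
$$\alpha\ge4k,\qquad 0\preceq A_L\preceq2B_L,\qquad B_L\succeq\alpha I.\tag{4}$$

**Proposition 2.** *For (3)–(4), $\rho^*=\alpha/k$, and the maximizers $V^*$ are spanned by $e$ and $k-1$ directions of $\mathcal Z$. If $\operatorname{rank}(P_{\mathcal Z}V)\le k-2$, then $\rho(V)\le3$.*

*Proof.* For $\rho=\alpha/k\ge4$ we have $A_L-\rho B_L\preceq-(\rho-2)\alpha I\prec-\rho I$. The $k$ largest eigenvalues of $A-\rho B$ are therefore $\alpha-\rho$ and $k-1$ copies of $-\rho$. They sum to zero, which proves the first statement.

In the second statement, $\|P_{\mathcal L}V\|_F^2\ge k-1-(k-2)=1$. Hence the block $B_L$ contributes some $c\ge\alpha$ to $\operatorname{tr}(V^TBV)$, and $\rho(V)\le(\alpha+2c)/c\le3$. ∎

We say that a run on (3)–(4) *fails* if it terminates with $R=0$ and $\rho\le3$. From now on $\alpha\ge3k/\varepsilon$, so failure implies $\rho\le\varepsilon\rho^*$.

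Failure also implies $\sin(V,V^*)=1$ for every maximizer. Indeed, $(A-\rho B)V^*=V^*\Lambda'$ with $\operatorname{tr}\Lambda'=\alpha-k\rho>0$, and $R=0$ gives $\Lambda'(V^*)^TV=(V^*)^TV\Lambda$. As $\operatorname{tr}\Lambda=0$, the matrix $(V^*)^TV$ must be singular.

**Example 3.** Let $k=m_1=3$, $m_2=4$, and
$$A=\operatorname{diag}(300,300,300,0,0),\qquad B=\operatorname{diag}(1,300,300,1,1).$$
The optimum $\rho^*=100$ uses both directions of $\mathcal Z=\operatorname{span}(e_4,e_5)$. For $\rho<300/299$, however, $\mathcal Z$ is the eigenspace of the smallest eigenvalue of $A-\rho B$. Every four-dimensional subspace meets $\mathcal Z$ nontrivially. A restart at such a $\rho$ therefore discards a vector of $\mathcal Z$, and on its orthogonal complement the trace ratio is below $2$.

### 3.2. Restart

The next proposition locates a vector of $\mathcal Z$ among the Ritz vectors. It uses the shifted matrix
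$$C(\rho)=A-\rho B+\rho I,$$
which vanishes on $\mathcal Z$.

**Proposition 4.** *Let $\dim\mathcal U=m_2>\dim\mathcal Z^\perp$. Suppose that $C(\rho)$ has kernel $\mathcal Z$, exactly $\nu$ negative eigenvalues, and at least $\nu$ negative Ritz values in $\mathcal U$. Then $x_{m_2-\nu}\in\mathcal Z$, however ties are broken.*

*Proof.* Write $C=C(\rho)$. By interlacing, exactly $\nu$ Ritz values are negative. Zero is a Ritz value, since $\mathcal U\cap\mathcal Z\ne\{0\}$. So $x=x_{m_2-\nu}$ has Ritz value zero, that is, $Cx\perp\mathcal U$.

Let $\mathcal N$ be spanned by the Ritz vectors with negative Ritz values, and let $\mathcal N'=(C\mathcal N)^\perp$. Then $\mathbb R^p$ is the direct sum of $\mathcal N$ and $\mathcal N'$. The form $C$ is positive semidefinite on $\mathcal N'$, since otherwise it would have $\nu+1$ negative eigenvalues. Now $x\in\mathcal N'$ and $x^TCx=0$, so $Cx\perp\mathcal N'$ by the Cauchy–Schwarz inequality. Also $Cx\perp\mathcal N$. Hence $Cx=0$. ∎

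A direction of $\mathcal Z$ that has been discarded never returns.

**Proposition 5.** *During a run on (3)–(4), the subspace $P_{\mathcal Z}\mathcal U$ never grows. Its dimension drops at every restart that discards a Ritz vector in $\mathcal Z$. If after some restart*
$$\dim P_{\mathcal Z}\mathcal U\le\min(k-2,\ m_2-\dim\mathcal Z^\perp),\tag{5}$$
*then the run fails, without a further restart.*

*Proof.* We have $P_{\mathcal Z}R=-P_{\mathcal Z}V(\rho I+\Lambda)$, and $V$ is always retained. So an expansion does not enlarge $P_{\mathcal Z}\mathcal U$. If $x\in\mathcal Z$ is discarded, then $P_{\mathcal Z}\mathcal U$ contains $x$ before the restart and is orthogonal to $x$ after it.

Under (5), all later search subspaces lie in $\mathcal S=\mathcal Z^\perp\oplus P_{\mathcal Z}\mathcal U$. This subspace is invariant under $A$ and $B$, and $\dim\mathcal S\le m_2$. The search subspace grows until $R=0$, which happens at the latest when it equals $\mathcal S$. Proposition 2 gives $\rho\le3$. ∎

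### 3.3. Subspace expansion

We will follow runs by comparing them with a limiting process whose residual has rank one.

**Proposition 6.** *Let $(V_n,\rho_n,R_n)$ be extracted from $\mathcal U_n$ for pairs $(A_n,B_n)$ of a fixed size. Suppose that $\mathcal U_n\to\widehat{\mathcal U}$, that $A_n-\rho_nB_n\to\widehat M$, and that*
$$(I-P_{\widehat{\mathcal U}})\widehat MP_{\widehat{\mathcal U}}=qy^T,\qquad q\ne0.$$
*Suppose also that one of the $k$ largest Ritz values of $\widehat M$ in $\widehat{\mathcal U}$ is simple, with a Ritz vector not orthogonal to $y$. Then, for large $n$, $R_n\ne0$ and Step 4 appends exactly one vector $u_n$. Moreover, $\operatorname{span}(u_n)\to\operatorname{span}(q)$.*

*Proof.* Every accumulation point $\widehat V$ of $V_n$ maximizes $\operatorname{tr}(V^T\widehat MV)$ in $\widehat{\mathcal U}$. Its span therefore contains the Ritz vector in question. By (2), the bounded sequence $R_n$ accumulates only at nonzero matrices $qy^T\widehat V$. These have rank one and range $\operatorname{span}(q)$. ∎

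## 4. Failure on an open set of initial subspaces

If $p=m_2$, Algorithm 1 terminates before any restart. One more dimension suffices for failure.

**Theorem 7.** *Let $3\le k\le m_1<m_2$, $p=m_2+1$, and $\varepsilon\in(0,1)$. There are a positive semidefinite $A$ of rank $m_1-k+3$ and an SPD $B$ with the following properties.*

1. *The eigenvalues of $A-\rho^*B$ satisfy $\lambda_k-\lambda_{k+1}\ge(1-\varepsilon)(\lambda_1-\lambda_p)>0$.*
2. *For a nonempty open set of initial subspaces, every run terminates after at most one restart, with $R=0$, $\rho\le\varepsilon\rho^*$, and $\sin(V,V^*)=1$.*

*More generally, suppose that the restart retains the $x_i$ for any fixed set of $m_1$ indices containing $1,\dots,k$, and let $\ell$ be an omitted index. Then the same holds with $\operatorname{rank}(A)=\ell-k+2$.*

*Proof.* Algorithm 1 is the case $\ell=m_1+1$. Let $\dim\mathcal Z=k-1$, and let $\mathcal L$ have the orthonormal basis $f_1,\dots,f_d$, where $d=m_2-k+1$. Let $J$ be the $d\times d$ matrix with ones on the sub- and superdiagonal and zeros elsewhere, so that $\|J\|<2$. With $\beta=\alpha+1$, set
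$$A_L=\beta\operatorname{diag}(I_{\ell-k+1},0),\qquad B_L=\beta I-\tfrac14J.$$
Then (4) holds and $A$ has the stated rank. As $\alpha\to\infty$, the $k$ largest eigenvalues of $A-\rho^*B$ are $O(\alpha)$, and all others are $-\alpha^2/k+O(\alpha)$. Fix $\alpha$ large enough for the first property.

Consider the reference subspaces
$$\widehat{\mathcal U}_j=\operatorname{span}(f_1,\dots,f_j)\oplus\mathcal Z,\qquad m_1-k+1\le j\le d,$$
of dimensions $m_1,\dots,m_2$. The value $\rho$ extracted from $\widehat{\mathcal U}_j$ is positive. The largest Ritz value of $A-\rho B$ is nonnegative, so it does not belong to $\mathcal Z$. It is the largest eigenvalue of an unreduced tridiagonal $j\times j$ matrix. Hence it is simple, and its Ritz vector is not orthogonal to $f_j$. For $j<d$,
$$(I-P_{\widehat{\mathcal U}_j})(A-\rho B)P_{\widehat{\mathcal U}_j}=\tfrac\rho4\,f_{j+1}f_j^T.$$
The extracted value depends continuously on the subspace, so Proposition 6 applies $s$ times. Every run that starts close enough to $\widehat{\mathcal U}_{m_1-k+1}$ thus reaches dimension $m_2$ in any prescribed neighborhood of $\widehat{\mathcal U}_d=e^\perp$.

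The value $\hat\rho$ extracted from $e^\perp$ satisfies $0<\hat\rho\le\beta/(\beta-\frac12)$. On $\mathcal L$,
$$C(\hat\rho)=A_L-\hat\rho(\beta-1)I+\tfrac{\hat\rho}4J.$$
The first $\ell-k+1$ diagonal entries are at least $\hat\rho/2$, and the other $m_2-\ell$ are at most $-\hat\rho/2$. The off-diagonal part has norm below $\hat\rho/2$. By Weyl's inequality, this block is nonsingular with $\nu=m_2-\ell$ negative eigenvalues.

Since $\dim\mathcal Z^\perp=m_2-k+2<m_2$, the hypotheses of Proposition 4 hold at $e^\perp$. By continuity they hold in a neighborhood, in which we may also assume $\rho<3$. There, either $R=0$ and the run has failed, or the restart discards $x_\ell\in\mathcal Z$. In the second case (5) holds, and Proposition 5 applies; its proof does not depend on which of $x_{k+1},\dots,x_{m_2}$ are retained. ∎

An open set has positive probability under any distribution with a positive density. So almost sure convergence is false even under the eigengap assumption of [4, Sec. 4]. Keeping Ritz vectors from both ends of the spectrum, an option studied in [10], does not help if their numbers are fixed in advance.

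## 5. Failure with probability close to one

To make failure typical, we take $\mathcal Z$ very large, so that a random start lies almost inside it. Two difficulties arise. First, $P_{\mathcal Z}\mathcal U$ now has dimension $m_1$, and we have to remove $m_1-1$ directions. Second, $e$ must stay hidden until they are gone.

We keep the method occupied in $\mathcal L$. In every cycle it finds one useful direction and $s-1$ useless ones. The restart then discards the useless ones and exactly one direction of $\mathcal Z$.

### 5.1. A restarted Lanczos process

For $h\ge1$, define the matrix of order $s-1+h$
$$T=\operatorname{diag}\bigl(-s,\dots,-3,-2,\ -\tfrac12,-\tfrac13,\dots,-\tfrac1{h+1}\bigr),$$
where the first group of entries is empty if $s=1$. Given $v_0$, put for $i=0,\dots,h$
$$\mathcal W_i=\mathcal K_{s-1+i}(T,v_i),\qquad v_{i+1}=\prod_{l=1}^{s-1}(T-\theta_{i,l}I)\,v_i,\tag{6}$$
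where $\theta_{i,1}<\dots<\theta_{i,s-1}$ are the smallest Ritz values of $T$ in $\mathcal W_i$.

**Proposition 8.** *There is a unit vector $v_0$ such that*

- *(a) $v_0,\dots,v_h$ have no zero entries;*
- *(b) $\theta_{i,l}<l-s$ for $0\le i\le h$ and $1\le l\le s-1$;*
- *(c) $v_1^TTv_1>-v_1^Tv_1$.*

*In particular, $T$ has $s-1$ Ritz values in $\mathcal W_i$ below $-1$, and $i$ Ritz values in $(-1,0)$.*

*Proof.* The scaling of $v_0$ is irrelevant. For $s=1$, any vector without zero entries will do. For $s\ge2$ we use induction on $h$. At $h=0$, the all-ones vector satisfies (a) and (b), because $\mathcal W_0$ is the whole space.

To pass from $h$ to $h+1$, append an entry $w>0$ to $v_0$ and let $w\to0$. By (a), the Krylov bases in (6) have full rank at $w=0$ for $i\le h$. Successively for $i=0,\dots,h$, the quantities $v_i$, $\mathcal W_i$, and $\theta_{i,l}$ therefore converge to the old ones. So (b) holds for $i\le h$ when $w$ is small.

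Fix such a $w$, and suppose that $v_i$ has no zero entries, where $i\le h$. Then $\mathcal W_i$ is a proper subspace, and (K2) gives $\theta_{i,l}\in(l-s-1,\,l-s)$. This interval contains no eigenvalue of $T$, so $v_{i+1}$ has no zero entries. This proves (a). Then $\mathcal W_{h+1}$ is the whole space, which gives (b) for $i=h+1$.

For (c), consider first the passage from $0$ to $1$. By (K1), $v_1\perp\mathcal W_0$, and $\mathcal W_0$ tends to the span of the first $s-1$ coordinate vectors. Hence the Rayleigh quotient of $v_1$ tends to $-\frac12$. In later passages (c) persists by continuity. The last statement follows from (b) and interlacing. ∎

### 5.2. The main example

**Theorem 9.** *Let $3\le k\le m_1<m_2$ and $\varepsilon\in(0,1)$. There are SPD matrices $A_0,B_0$ of order $m_2-1$ such that the following holds for all sufficiently large $p$. Let*
$$A=\operatorname{diag}(A_0,0),\qquad B=\operatorname{diag}(B_0,I)$$
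*be of order $p$, and let the initial subspace be uniformly distributed. With probability at least $1-\varepsilon$, every run from it terminates after at most $m_1-1$ restarts, with $R=0$, $\rho\le\varepsilon\rho^*$, and $\sin(V,V^*)=1$ for every maximizer $V^*$.*

*Proof.* Fix $\alpha=k\max(4,3/\varepsilon)$. Take $T$ and $v_0$ from Proposition 8 with $h=m_1-2$, acting on a space $\mathcal L_0$ of dimension $m_2-3$. Let $\mathcal L=\operatorname{span}(f)\oplus\mathcal L_0$ with $\|f\|=1$. For $\eta\in(0,1]$ and large $\beta$, define
$$B_L=\begin{bmatrix}\beta^2&0\\0&\beta I\end{bmatrix},\qquad A_L=B_L+\begin{bmatrix}0&\eta v_0^T\\\eta v_0&T\end{bmatrix}.$$
Then $A_L$ is SPD and (4) holds for all large $\beta$, uniformly in $\eta$. Note that $\dim\mathcal Z^\perp=m_2-1$.

*Step 1: typical starts.* Let $Q$ be an orthonormal basis of the initial subspace, and put
$$\delta=\|P_{\mathcal Z^\perp}Q\|,\qquad \gamma=\|Q^Tf\|\le\delta.$$
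Call the start *typical* if $0<\delta\le\beta^{-2}$ and $\delta\le\beta^{1/4}\gamma$.

For a uniform start, $\delta>0$ almost surely and $\mathbb E\delta^2\le m_1m_2/p$. So $\delta>\beta^{-2}$ has probability at most $m_1m_2/\beta$ if $p\ge\beta^5$. The law of $P_{\mathcal Z^\perp}Q$ is invariant under rotations of $\mathcal Z^\perp$, so its leading left singular direction $g$ is uniform there. Since $\gamma\ge|g^Tf|\,\delta$, the probability of $\delta>\beta^{1/4}\gamma$ tends to zero. Thus the start is typical with probability tending to one as $\beta\to\infty$, uniformly in $p\ge\beta^5$.

It remains to prove the following.

> **Claim.** For some $\eta\in(0,1]$ and all sufficiently large $\beta$, every run from a typical start fails after at most $m_1-1$ restarts.

By Proposition 5, the run takes place in $\mathcal Z^\perp\oplus\operatorname{range}(P_{\mathcal Z}Q)$, where the second summand has dimension $m_1$. We may therefore assume $\dim\mathcal Z=m_1$, which removes the dependence on $p$. Below we consider sequences of runs from typical starts with $\beta\to\infty$, and suppress the sequence index. Their initial subspaces converge to $\mathcal Z$.

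*Step 2: the first iteration.* Both $A$ and $B-I$ equal $\beta^2ff^T$ plus a symmetric matrix of norm $O(\beta)$ that vanishes on $\mathcal Z$. Uniformly for $V$ in the initial subspace,
$$\operatorname{tr}(V^TAV)=\beta^2\bigl(\|V^Tf\|^2+o(\gamma^2)\bigr),\qquad \operatorname{tr}(V^TBV)=k+o(1).$$
So a maximizer has $\|V^Tf\|=\gamma(1+o(1))$ and $\rho=o(1)$. By (2),
$$R=(I-QQ^T)\bigl(A-\rho(B-I)\bigr)V=\beta^2\bigl(ff^TV+o(\gamma)\bigr),$$
where we used $\beta\delta=o(\beta^2\gamma)$ and $QQ^Tf\to0$. Eventually $R\ne0$ and one vector is appended. The new search subspace tends to $\operatorname{span}(f)\oplus\mathcal Z$.

*Step 3: later extractions.* With $t=\beta^2(1-\rho)$,
$$A-\rho B=M(\eta,t)+O(|t|/\beta),\qquad M(\eta,t)=\operatorname{diag}\left(\alpha-1,\begin{bmatrix}t&\eta v_0^T\\\eta v_0&T\end{bmatrix},-I\right).$$
Suppose that $\eta\to\hat\eta\ge0$ and
$$\mathcal U\to\widehat{\mathcal U}=\operatorname{span}(f)\oplus\mathcal W\oplus\mathcal Z',\qquad \mathcal W\subset\mathcal L_0,\quad\mathcal Z'\subset\mathcal Z.$$
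The sum of the $k$ largest Ritz values of $A-(1-t/\beta^2)B$ in $\mathcal U$ increases with $t$ and vanishes at the extracted value. For fixed $t$ it converges to the corresponding sum for $M(\hat\eta,t)$ in $\widehat{\mathcal U}$. This limit is positive for large $t$. It is negative for very negative $t$, because the form $M(\hat\eta,t)$ is negative definite and independent of $t$ on $\mathcal W\oplus\mathcal Z'$.

Hence the extracted values $t$ are bounded, and $\rho\to1$. Along a subsequence, $A-\rho B\to\widehat M=M(\hat\eta,\hat t)$. The second largest Ritz value of $\widehat M$ in $\widehat{\mathcal U}$ is negative by interlacing, and the $k$ largest sum to zero. So the largest is positive and simple.

*Step 4: the first cycle.* Let $\eta>0$ be fixed. Suppose that Step 3 applies with $\mathcal Z'=\mathcal Z$ and $\mathcal W=\mathcal K_j(T,v_0)$, where $0\le j\le s-1$. By Step 2, this is so for $j=0$. We have
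$$\operatorname{span}(f)\oplus\mathcal K_j(T,v_0)=\mathcal K_{j+1}(\widehat M,f),$$
and this subspace contains the leading Ritz vector. It is not invariant, by (a) and $j<\dim\mathcal L_0$. By (K1) and Proposition 6, one vector $u$ is appended. Its direction tends to the orthogonal complement of $\mathcal K_j(T,v_0)$ in $\mathcal K_{j+1}(T,v_0)$. This limit does not depend on the subsequence.

By induction on $j$, the runs eventually reach dimension $m_2$ with $R\ne0$ and a single vector $u$ to be appended after the restart. At that moment,
$$\mathcal U\to\operatorname{span}(f)\oplus\mathcal W_0\oplus\mathcal Z,\qquad \operatorname{span}(u)\to\operatorname{span}(v_1).\tag{7}$$
The sequence of runs was arbitrary. So, for each fixed $\eta$, the convergence in (7) is uniform over all runs from typical starts.

*Step 5: the restarts.* Suppose that the Claim is false. For each $\eta=1/n$ there are then violating runs with arbitrarily large $\beta$. By Step 4, we can select a sequence of violating runs with $\eta\to0$ and $\beta\to\infty$ for which (7) holds.

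Passing to subsequences as needed, we show for $i=0,\dots,h$ that the runs reach dimension $m_2$ after $i$ restarts, with
$$\mathcal U\to\operatorname{span}(f)\oplus\mathcal W_i\oplus\mathcal Z_i,\qquad \mathcal Z_i\subset\mathcal Z,\qquad \dim P_{\mathcal Z}\mathcal U\le m_1-i.\tag{8}$$
For $i=0$ this is (7). Assume (8) for some $i\le h$. By Step 3,
$$C(\rho)\to M(0,\hat t)+I=\operatorname{diag}(\alpha,\ \hat t+1,\ T+I,\ 0),\qquad \hat t>0.$$
On $\mathcal Z^\perp$ this limit is nonsingular, with $s-1$ negative eigenvalues. By Proposition 8, it has $s-1$ negative Ritz values in $\mathcal W_i$. Proposition 4 therefore applies eventually, with $\nu=s-1$, and yields the exact inclusion
$$x_{m_1+1}\in\mathcal Z.\tag{9}$$

Let $i<h$, and let $\chi_i$ be the monic polynomial whose zeros are the Ritz values of $T$ in $\mathcal W_i$. Eventually $R\ne0$ and one vector is appended, whose direction tends to that of $\chi_i(T)v_i$. For $i=0$ this is (7). For $i\ge1$, the largest Ritz value of $T$ in $\mathcal W_i$ lies in $(-1,0)$. It is thus the second largest Ritz value of $M(0,\hat t)$ in the limit subspace, and it is simple. So (K1) and Proposition 6 apply.

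The restart discards $x_{m_1+1}$, which tends to some $x\in\mathcal Z_i$. By (9) and Proposition 5, $\dim P_{\mathcal Z}\mathcal U$ drops. The other $s-1$ discarded Ritz values tend to $\theta_{i,1},\dots,\theta_{i,s-1}<-1$. These are separated from the rest, so the span of their Ritz vectors converges as well. By (K3), after the restart and the expansion,
$$\mathcal U\to\operatorname{span}(f)\oplus\mathcal K_{i+1}(T,v_{i+1})\oplus\mathcal Z_{i+1},\qquad \mathcal Z_{i+1}=\mathcal Z_i\cap x^\perp.$$
The largest Ritz value of $T$ in this Krylov subspace exceeds $-1$. For $i=0$ this is (c), and for $i\ge1$ such a Ritz vector has been retained. The same then holds in $\mathcal K_j(T,v_{i+1})$ for $i+1\le j\le i+s-1$. None of these subspaces is invariant, by (a) and $i<h$. So Step 3, (K1), and Proposition 6 apply as before to each of the next $s-1$ iterations, and each adds one Krylov direction in the limit. This proves (8) for $i+1$.

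Finally, take $i=h=m_1-2$. If $R=0$, the run has failed, since $\rho\to1$. Otherwise, by (8) and (9), restart number $m_1-1$ leaves $\dim P_{\mathcal Z}\mathcal U\le1$. Then (5) holds, and the run fails without a further restart. This contradicts the choice of the sequence and proves the Claim. ∎

The probability cannot be raised to one: starts that nearly contain a maximizer have $\rho>\varepsilon\rho^*$ from the beginning. The construction gives no explicit values for $\beta$ and $p$, and in both examples $B$ becomes ill conditioned as $\varepsilon\to0$.

## 6. Consequences

### 6.1. Perturbed problems

The examples have a multiple common eigenspace of $A$ and $B$. For a fixed positive tolerance, this structure need not be exact.

**Corollary 10.** *Let $(A,B)$ be a pair constructed in Theorem 9, and let $\mathsf{tol}>0$. There is a neighborhood of $(A,B)$ among symmetric pairs, depending on $\mathsf{tol}$, with the following property. For each pair in it, Algorithm 1 with a uniform start stops, with probability at least $1-2\varepsilon$, at a value of at most $2\varepsilon$ times the optimum of that pair.*

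*Proof.* Choose a compact set of typical starts with probability at least $1-2\varepsilon$. For $(A,B)$, all runs from this set have $\rho\le3$ and end within $N=m_1s+1$ extractions. We show that, for nearby pairs, all executions from this set stop within $N$ extractions with $\rho\le4$.

Otherwise there is a sequence of counterexamples whose pairs tend to $(A,B)$. Truncate each after at most $N$ extractions. Along a subsequence, the lengths and all subspace dimensions agree, and all bases, Ritz vectors, and singular vectors converge. The conditions defining Steps 1, 3, and 4 of a run are preserved in the limit, and so is $\|R\|\ge\mathsf{tol}$. The limit is thus an initial part of a run for $(A,B)$. It either has $N$ nonzero residuals or reaches $\rho\ge4$, a contradiction.

The result follows because $\rho^*\ge3/\varepsilon$ and the optimum is continuous in $(A,B)$. ∎

This neighborhood contains problems with a unique maximizing subspace, such as $(A+\zeta V^*(V^*)^T,B)$ for small $\zeta>0$.

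### 6.2. Bounds in terms of the residual matrix

Let $V_\perp$ be an orthonormal basis of the complement of $V$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\operatorname{diag}(\Lambda,\,V_\perp^T(A-\rho B)V_\perp)$. The question in [4, Sec. 4.3] is whether $\sum_{i\le k}|\mu_i-\lambda_i(\Lambda)|$ can be bounded in terms of $\|R\|$. For arbitrary $V$, any non-optimal stationary point rules out a bound that vanishes with $R$. The issue is whether the method avoids such points.

At the end of a failing run $R=0$, so the $\mu_i$ are the eigenvalues of $A-\rho B$. Since $\operatorname{tr}\Lambda=0$,
$$\sum_{i=1}^k|\mu_i-\lambda_i(\Lambda)|\ \ge\ \operatorname{tr}\bigl((V^*)^T(A-\rho B)V^*\bigr)\ \ge\ \alpha-3k>0.\tag{10}$$
By Theorem 9, for $k\ge3$ no such bound holds along the iterates, even if it is only required with a fixed positive probability.

### 6.3. The restart dimension in classification

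Theorem 7 needs a matrix $A$ whose rank exceeds $m_1-k$. Some condition of this kind is necessary for the mechanism.

**Proposition 11.** *Let $A$ be positive semidefinite of rank at most $r$, let $\lambda_k(A-\rho^*B)>\lambda_{k+1}(A-\rho^*B)$, and let $m_1\ge k+r$. Then the subspace discarded at a restart of Algorithm 1 contains no nonzero vector of $\operatorname{span}(V^*)$.*

*Proof.* At a restart $\rho>0$, since $\rho=0$ implies $AV=0$ and $\mathcal U\subset\ker A$, hence $R=0$. Put $G=A/\rho-B$ and $G^*=A/\rho^*-B$. Then $G-G^*$ is positive semidefinite of rank at most $r$. A unit vector $x\in\operatorname{span}(V^*)$ has $x^TGx\ge\lambda_k(G^*)$. By interlacing, a unit vector $x$ in the discarded subspace has
$$x^TGx\le\lambda_{m_1+1}(G)\le\lambda_{m_1+1-r}(G^*)\le\lambda_{k+1}(G^*)<\lambda_k(G^*).\qquad∎$$

In classification with $g$ groups, $A$ is the between-class scatter matrix, which can be any positive semidefinite matrix of rank at most $g-1$. For $k\ge3$, Theorem 7 shows that an almost sure convergence guarantee over all such problems requires
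$$m_1\ge k+g-3,$$
whatever the fixed value of $m_2$. Given an eigengap, Proposition 11 excludes the discarding of an optimal direction once $m_1\ge k+g-1$. It does not assert convergence.

The experiments in [4] use $m_1=2k$. Their synthetic data and Fashion MNIST have $m_1=k+g-1$. The settings for the traffic sign data ($g=43$, $10\le k\le30$) lie in the range where no general guarantee is possible, although no failure was observed on those data.

## 7. Conclusions

For $k\ge3$, the hypothesis of [4] that the search subspace approaches the solution cannot be replaced by random initialization, for any fixed restart dimensions or block size. In exact arithmetic, the method can end with zero residual at an arbitrarily small fraction of the optimum, with probability arbitrarily close to one. A large eigengap does not prevent failure with positive probability.

These are worst-case results and do not conflict with the good performance reported in [4]. They suggest choosing $m_1$ according to the rank of $A$ as well as $k$. They also suggest checking the output by an independent computation of the $k$ largest eigenvalues of $A-\rho B$, whose sum exposes the failure, as in (10). We do not settle the case $k=2$, or whether $m_1\ge k+\operatorname{rank}(A)$ ensures almost sure convergence.

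## References

[1] K. Aishima. Global convergence of the restarted Lanczos and Jacobi–Davidson methods for symmetric eigenvalue problems. *Numer. Math.* 131 (2015), 405–423.

[2] M. Crouzeix, B. Philippe, and M. Sadkane. The Davidson method. *SIAM J. Sci. Comput.* 15 (1994), 62–76.

[3] M. Embree. The Arnoldi eigenvalue iteration with exact shifts can fail. *SIAM J. Matrix Anal. Appl.* 31 (2009), 1–10.

[4] G. Ferrandi, M. E. Hochstenbach, and M. R. Oliveira. A subspace method for large-scale trace ratio problems. arXiv:2402.02920, 2024.

[5] T. T. Ngo, M. Bellalij, and Y. Saad. The trace ratio optimization problem. *SIAM Rev.* 54 (2012), 545–569.

[6] B. N. Parlett. *The Symmetric Eigenvalue Problem.* SIAM, 1998.

[7] D. S. Scott. How to make the Lanczos algorithm converge slowly. *Math. Comp.* 33 (1979), 239–247.

[8] H. Shen, K. Diepold, and K. Hüper. A geometric revisit to the trace quotient problem. In *Proc. MTNS*, 2010.

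[9] D. C. Sorensen. Implicit application of polynomial filters in a $k$-step Arnoldi method. *SIAM J. Matrix Anal. Appl.* 13 (1992), 357–385.

[10] A. Stathopoulos, Y. Saad, and K. Wu. Dynamic thick restarting of the Davidson, and the implicitly restarted Arnoldi methods. *SIAM J. Sci. Comput.* 19 (1998), 227–245.

[11] K. Wu and H. Simon. Thick-restart Lanczos method for large symmetric eigenvalue problems. *SIAM J. Matrix Anal. Appl.* 22 (2000), 602–616.

[12] L.-H. Zhang, L.-Z. Liao, and M. K. Ng. Fast algorithms for the generalized Foley–Sammon discriminant analysis. *SIAM J. Matrix Anal. Appl.* 31 (2010), 1584–1605.
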